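# Linear communication certificates for the signature, and lower bounds for modular Verifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an interactive certificate for the signature of a symmetric $n\times n$ matrix with $b$-bit integer entries. For any inverse polynomial error, it exchanges $O(n(b+\log n))$ bits. The Verifier applies the matrix to three vectors modulo one small prime. The Prover adds one modular elimination and $\widetilde O(n^2b)$ bit operations to her symmetric elimination. This answers a question of Dumas, Kaltofen, Lucas and Pernet, whose certificate is quadratic in $n$. Variants use a constant number of rounds, or certify the signatures of all leading submatrices.

We then prove lower bounds that hold for any number of rounds. They concern Verifiers who use a fixed number of primes of $O(\log nb)$ bits, with a small enough inverse polynomial soundness error. If the Verifier learns only the leading principal minors modulo his primes, then $\Omega(nb)$ bits are necessary. For $b\ge\log n$, our certificate is thus an optimal reduction to these minors. If he learns the whole matrix modulo his primes and $n\le b^{O(1)}$, then $\Omega(b)$ bits are necessary, which is tight up to polylogarithmic factors.

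## 1. Introduction

In an *interactive certificate*, a Prover announces the result of a computation and then answers the challenges of a weaker Verifier. The *completeness error* bounds the probability that an honest Prover is rejected. The *soundness error* bounds the probability that a wrong result is accepted. One wants little communication, a fast Verifier, and a Prover who does hardly more than compute the result.

For integer matrices, the usual method is to commit to the result and check it modulo a random prime [11, 3]. The *signature* $(n_+,n_-,n_0)$ of a symmetric matrix, which counts its positive, negative and zero eigenvalues, fits this method poorly, since residues have no sign. The certificates of [11, Corollary 1] and [3, Corollary 2] therefore transmit the integer characteristic polynomial. That of Dumas, Kaltofen, Lucas and Pernet [4, §5] transmits the rational pivots of a symmetric elimination. Each of these objects consists of $n$ numbers as long as the determinant, so the communication is quadratic in $n$. Generic protocols [7] communicate less, but their Prover has to process the entire circuit of the computation; see [3, §2.1]. A linear communication certificate with an efficient Prover is one of the two open problems of [4, §7].

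We first give such a certificate (Section 2). The Prover sends a short floating point approximation of each minor, together with one long integer, the sum of the squares of the scaled rounding errors. This sum is a polynomial in the minors. It can therefore be checked modulo a prime with the LDUP certificate of [4]. Bounding hidden coordinates through their squared norm is a familiar device, for instance in lattice-based proofs [12].

We then ask how much more can be saved, and consider two kinds of Verifiers. Each may choose a few small moduli, and has no other access to $A$.

* A *modular* Verifier obtains, for free, the matrix $A$ modulo each of them.
* A *pivot-based* Verifier obtains, for free, the leading principal minors of $A$ modulo each of them. This is what the LDUP certificate establishes when it is used as a black box, without pivoting.

Fix $k$, and allow $k$ prime power moduli of $O(\log nb)$ bits and soundness error at most $(nb)^{-(k+1)^2}$. We prove that a pivot-based Verifier needs $\Omega(nb)$ bits of communication, and that a modular one needs $\Omega(b)$ bits if $n\le b^{O(1)}$ (Sections 3 and 4). Rounds, private coins and computing power are unrestricted. For constant error, we obtain the same bounds up to a squared logarithm, provided that the moduli are drawn in advance and the challenges do not depend on the input. Section 5 shows that the modular bound is nearly attained. In particular, the bound $\Omega(nb)$ cannot be extended to all modular Verifiers.

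The closest lower bounds that we know concern proofs of proximity. Limited independence is used against non-interactive proofs in [8]. The bounds of [14] weaken as the number of rounds grows. That of [10], for a polynomial time language and any number of rounds, rests on a hardness assumption. Queries that do not depend on the Prover's messages are studied in [6]. Outside interactive proofs, Meiburg [13, §P.5] shows that a single counting gap over residue queries cannot decide the sign of a large integer.

Throughout, $A\in\mathbb Z^{n\times n}$ is symmetric with entries of absolute value at most $2^b$, where $b\ge1$, and $A_j$ is its leading $j\times j$ submatrix. Logarithms are in base 2, and $\omega$ is an exponent for matrix multiplication. We put
$$H=n(b+\lceil\log n\rceil+1).$$
By Hadamard's inequality, the minors of $A$ and the coefficients of its characteristic polynomial have absolute value at most $2^H$.

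## 2. Linear communication certificates

### 2.1. Digest of a sequence of signs

For $s\le n$, a *digest* is a list of integers $e_1,m_1,\dots,e_s,m_s,\Sigma$ such that
$$0\le e_i\le H,\qquad n\le |m_i|\le 2n,\qquad 0\le\Sigma<n^24^H .$$
It occupies $O(H)$ bits. We associate with it the polynomial
$$F(z_1,\dots,z_s)=\sum_{i=1}^s\bigl(n2^{e_i}z_i-2^Hm_i\bigr)^2-\Sigma .$$

**Lemma 1.** *Let $\delta\in\mathbb Z^s$ with $|\delta_i|\le2^H$ for all $i$.*

1. *If no $\delta_i$ is zero, a digest with $F(\delta)=0$ can be computed in $\widetilde O(nH)$ bit operations.*
2. *If a digest satisfies $F(\delta)=0$, then each $\delta_i$ is nonzero and has the sign of $m_i$.*
3. *Every digest satisfies $|F(\delta)|\le2^{8H}$.*

*Proof.* For (1), choose $e_i$ with $2^H\le2^{e_i}|\delta_i|<2^{H+1}$, and round $n2^{e_i-H}\delta_i$ to the nearest integer $m_i$. Each square is then at most $4^H/4$, so their sum is an admissible $\Sigma$.

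For (2), each square is at most $\Sigma$. Hence $|n2^{e_i}\delta_i-2^Hm_i|<n2^H\le2^H|m_i|$.

For (3), both $\Sigma$ and the sum of squares lie between $0$ and $9n^316^H\le2^{8H}$. ∎

### 2.2. Signature certificate

Let $r$ be the rank of $A$. Consider a permutation matrix $P$ and indices $0=r_0<\dots<r_s=r$ with gaps 1 or 2. Write $A'=P^TAP$, $\delta_i=\det A'_{r_i}$ and $\delta_0=1$. These data form a *pivot sequence* if every $\delta_i$ is nonzero, and $\det A'_{r_i-1}=0$ whenever $r_i-r_{i-1}=2$.

Symmetric elimination with $1\times1$ and antidiagonal $2\times2$ pivots, as used in [4, §5], yields a pivot sequence. The $\delta_i$ are the partial products of the determinants of the pivots, and cost $\widetilde O(nH)$ further bit operations.

We use the following result of [4, Theorem 5 and Proposition 1].

> **LDUP certificate.** Let $B\in\mathbb F_p^{r\times r}$ be non-singular, let $\Pi$ be a permutation matrix, and let $D$ be an invertible diagonal matrix. The claim that $B=LDU\Pi$, for some unit lower triangular $L$ and unit upper triangular $U$, has a perfectly complete certificate with soundness error at most $2r/p$. It exchanges $O(r)$ field elements. The Prover performs $O(r^\omega)$ operations. The Verifier performs one vector-matrix product and $O(r)$ further operations.

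Given $0<\varepsilon<1/2$, let $\mathcal P$ be the set of primes in $[2^{\ell-1},2^\ell]$, where $\ell$ is minimal such that $|\mathcal P|\ge16nH/\varepsilon$. Then $\ell=O(\log(nb/\varepsilon))$, and every $p\in\mathcal P$ is at least $|\mathcal P|$.

In Protocol 1, we set $m_0=1$, and $\Pi$ exchanges $r_i-1$ and $r_i$ for each gap of 2. The checks made after the choice of $p$ are modulo $p$.

| Prover | | Verifier |
|---|:-:|---|
| Pivot sequence and digest of $\delta$ | $\xrightarrow{P,\ (r_i),\ \text{digest}}$ | Check all ranges, and that $m_{i-1}m_i<0$ for each gap of 2 |
| | $\xleftarrow{p,\ v,\ w}$ | Draw $p\in\mathcal P$, $v\in\mathbb F_p^n$, $w\in\mathbb F_p^r$ uniformly |
| Solve two systems | $\xrightarrow{v',\ w'\in\mathbb F_p^r}$ | $A'\binom{v'}{0}\overset?=A'v$ and $A'_rw'\overset?=w$ |
| $A'_r=LDU\Pi \bmod p$ | $\xrightarrow{D=\mathrm{Diag}(d_j)}$ | Set $\bar\delta_i=(-1)^{r_i-i}d_1\cdots d_{r_i}$; check $F(\bar\delta)\overset?=0$ |
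| | LDUP certificate | |
| | | Let $\nu$ count the sign changes in $m_0,\dots,m_s$; output $(r-\nu,\nu,n-r)$ |

**Protocol 1.** Signature with linear communication.

**Theorem 1.** *Protocol 1 certifies the signature of $A$ with completeness and soundness errors at most $\varepsilon$. It exchanges $O(n(b+\log(n/\varepsilon)))$ bits. Besides drawing $p$, the Verifier performs three products by $A$ modulo $p$, and a number of bit operations softly linear in the communication bound. Beyond her symmetric elimination, the Prover performs $\widetilde O(n^2b)$ bit operations and $O(n^\omega)$ operations modulo $p$.*

*Proof.* Suppose that the Prover is honest. For a gap of 2, the Schur complement of $A'_{r_{i-1}}$ in $A'_{r_i}$ has the form $\left[\begin{smallmatrix}0&d\\ d&*\end{smallmatrix}\right]$. Thus $\delta_i/\delta_{i-1}=-d^2<0$, and the first check passes.

At most $nH$ primes divide $\delta_1\cdots\delta_s$, so with probability at least $1-\varepsilon$ the prime $p$ is not one of them. Then $A'_r$ is non-singular and $A'$ has rank $r$ modulo $p$, and both systems are solvable. The leading minors of $A'_r\Pi^T$ are the $\pm\delta_i$ and, inside a gap of 2, $\pm\delta_{i-1}d$. All are nonzero modulo $p$, so the LDUP decomposition exists. The leading $r_i\times r_i$ block of $\Pi$ is a product of $r_i-i$ transpositions. Hence $\bar\delta\equiv\delta\pmod p$, and all checks pass.

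For soundness, fix a first message that passes the first check, and let $\delta_i$ be the true minors $\det A'_{r_i}$. Suppose that $F(\delta)=0$. By Lemma 1, $A'_r$ is then non-singular and congruent to a block diagonal matrix whose blocks have determinants $\delta_i/\delta_{i-1}$, with the signs of $m_{i-1}m_i$. A $2\times2$ block of negative determinant has exactly one negative eigenvalue. So $A'_r$ has $\nu$ negative eigenvalues, and the output is right unless the rank of $A$ exceeds $r$.

If the output is wrong, there is therefore a nonzero integer $g$, fixed before $p$ is drawn, that is either $F(\delta)$ or a minor of order $r+1$. By Lemma 1, $p$ divides $g$ with probability at most $8H/|\mathcal P|\le\varepsilon/2$. Assume that it does not.

* If $g$ is a minor of order $r+1$, the first $r$ columns of $A'$ do not span its image modulo $p$. The first system is solvable with probability at most $1/p$.
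* If $g=F(\delta)$ and $A'_r$ is singular modulo $p$, the second system is solvable with probability at most $1/p$.
* Otherwise $F(\bar\delta)\equiv0$ forces $\bar\delta\not\equiv\delta$. The LDUP claim is then false, and is accepted with probability at most $2n/p$.

Each of these probabilities is at most $\varepsilon/2$.

For the costs, the first message has $O(H)$ bits and the others have $O(n\ell)$ bits in total. To evaluate $F$ modulo $p$, the Verifier reduces $\Sigma$ once and performs $O(n\log H)$ modular operations. The remaining bounds follow from Lemma 1 and the LDUP certificate. ∎

### 2.3. Constant round certificate

Protocol 1 inherits $O(n)$ rounds from the LDUP certificate. A Prover who knows the characteristic polynomial $\chi$ of $A$ can avoid them.

**Corollary 1.** *The signature has a constant round certificate with errors at most $\varepsilon$, communication $O(n(b+\log(n/\varepsilon)))$, and one product by $A$ modulo a prime of $O(\log(nb/\varepsilon))$ bits.*

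*Proof.* The Prover lists the positions of the nonzero non-leading coefficients of $\chi$, and sends a digest of these coefficients. Since $\chi$ has only real roots, Descartes' rule of signs gives the signature.

After receiving $p$, she sends $\chi\bmod p$. The Verifier checks modulo $p$ that the unlisted coefficients vanish, and that $F$ vanishes. He checks the polynomial itself by having $\det(\lambda I-A)$ certified at a random $\lambda\in\mathbb F_p$, as in [3, Figure 1]. For $p=\Omega(n^2)$, the determinant certificate of [5, Theorem 14] does this in two rounds, with $O(n)$ field elements, one product and error $O(n/p)$.

A wrong signature implies that an unlisted coefficient, or the value of $F$, is a nonzero integer. We conclude as in Theorem 1, after enlarging $\mathcal P$ by a constant factor. ∎

### 2.4. Signatures of all leading submatrices

The *rank profile matrix* $\mathcal R$ of $A$ is the unique partial permutation matrix whose leading rectangular submatrices have the same ranks as those of $A$. Modulo $p$, it is certified by [4, Protocol 11] with $O(n)$ field elements, four products and error $O(n/p)$.

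**Corollary 2.** *The signatures of $A_1,\dots,A_n$ can all be certified with errors at most $\varepsilon$, communication $O(n(b+\log(n/\varepsilon)))$, and seven products by $A$ modulo a prime of $O(\log(nb/\varepsilon))$ bits.*

*Proof.* By uniqueness, $\mathcal R$ is symmetric. Let $I_j$ be the set of nonzero rows of its leading $j\times j$ block. It indexes both a row basis and a column basis of $A_j$. Hence $A_{I_j,I_j}$ is non-singular, and $A_j$ is congruent to $A_{I_j,I_j}\oplus0$.

The sets $I_j$ increase, and $I_j\setminus I_{j-1}$ is empty, or $\{j\}$, or $\{i,j\}$ with $i<j$. In the last case the principal minor on $I_{j-1}\cup\{i\}$ vanishes, because its order exceeds the rank of $A_{j-1}$. Listing the indices as they enter the sets $I_j$, with $i$ before $j$, therefore gives a pivot sequence that depends only on $\mathcal R$.

The Prover commits to $\mathcal R$ and runs Protocol 1 with this sequence. By the proof of Theorem 1, this certifies the signature of each $A_{I_j,I_j}$. She also certifies $\mathcal R$ modulo $p$. Reduction preserves the rank profile matrix unless $p$ divides one of at most $n^2$ fixed nonzero minors, so it suffices to enlarge $\mathcal P$ by a factor $O(n)$. ∎

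## 3. Lower bound toolbox

### 3.1. Sign certificates

In a *sign certificate of height $h$*, the Prover knows an integer $x$ with $0<|x|\le2^h$ and claims that $x>0$. The Verifier has a private random tape and obtains only residues of $x$. Both parties are computationally unbounded, so the honest Prover may be taken deterministic. Finitely many bits are exchanged, one at a time, and the transcript determines who speaks next.

We will use *Ville's inequality*: a nonnegative supermartingale that starts at $a$ reaches $\theta>0$ with probability at most $a/\theta$.

### 3.2. Integers with uniform residues

**Lemma 2.** *There are random integers $X\in[1,2^h]$ and $Y\in[-2^h,-1]$ that are exactly uniform modulo every $N\le2^{h/2}$.*

*Proof.* Let the $U_N$ be independent, with $U_N$ uniform in $\{0,\dots,N-1\}$. Take $X=1+\sum_{N\le2^{h/2}}U_N$, and let $Y$ be an independent copy of $-X$. ∎

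We keep these $X$ and $Y$ from now on.

### 3.3. A moment bound

Let $\mathcal Q$ contain, for each prime $p\le2^\ell$, the largest power of $p$ that is at most $2^\ell$. For $S\subseteq\mathcal Q$, we write $y\equiv_Sx$ for congruence modulo every member of $S$.

Let $k\ge1$ and $t\ge2$ be integers with $kt\ell\le h/2$. By Lemma 2, the residues of $X$ modulo any $kt$ members of $\mathcal Q$ are independent and uniform. The same holds for $Y$.

For a set $B$ of integers and $|S|\le k$, define
$$d_S(B,x)=\Pr[Y\in B\mid Y\equiv_Sx],\qquad f_S(x)=\sum_{R\subseteq S}(-1)^{|S\setminus R|}d_R(B,x),$$
and put $Z_B(x)=\sum_{|S|\le k}f_S(x)^2$. The $f_S$ are the Hoeffding components of the indicator of $B$. The next lemma shows that few of them are large at $X$.

**Lemma 3.** *For every $B$, we have $\mathbb E[Z_B(X)^t]\le(4kt)^{kt}$.*

*Proof.* We first show that, for $U\subseteq\mathcal Q$ with $|U|\le k(t-1)$ and any integer $a$,
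$$\mathbb E[Z_B(X)\mid X\equiv_Ua]\le(4kt)^k.\tag{1}$$
Fix $S_0\subseteq U$ with $|S_0|\le k$. Let $S_1$ range over the sets disjoint from $U$ of size at most $k-|S_0|$. For $x\equiv_Ua$ we have $f_{S_0\cup S_1}(x)=\sum_{R\subseteq S_0}\pm g_{R,S_1}(x)$, where
$$g_{R,S_1}(x)=\sum_{R'\subseteq S_1}(-1)^{|S_1\setminus R'|}\Pr[Y\in B\mid Y\equiv_Ra,\ Y\equiv_{R'}x].$$

Condition $Y$ on $Y\equiv_Ra$. Since $2k\le kt$, the residues indexed by the union of any two sets $S_1$ remain independent and uniform. Then $g_{R,S_1}(Y)$ is the orthogonal projection of $\mathbf 1_B(Y)$ onto the space of functions of the residues in $S_1$ that have mean zero in each of these residues. These spaces are mutually orthogonal, so Bessel's inequality gives $\sum_{S_1}\|g_{R,S_1}\|^2\le1$.

The norms here are taken for uniform residues in $S_1$, which is also their law under $X$ given $X\equiv_Ua$. By the triangle inequality, the sets $S$ with $S\cap U=S_0$ contribute at most $4^{|S_0|}$ to the left side of (1). This proves (1), because
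$$\sum_{i\le k}\binom{|U|}{i}4^i\le(1+4|U|)^k\le(4kt)^k .$$

Now expand $Z_B(X)^{j-1}$, for $j\le t$. Each term is nonnegative and depends on at most $k(t-1)$ residues. Applying (1) term by term gives $\mathbb E[Z_B(X)^j]\le(4kt)^k\,\mathbb E[Z_B(X)^{j-1}]$, and the lemma follows. ∎

## 4. Lower bounds for any number of rounds

### 4.1. Adaptive moduli

Here the Verifier may choose his moduli at any time, in light of the Prover's messages. His challenges may depend on the residues that he has seen.

**Theorem 2.** *For each $k\ge1$ there is $\kappa>0$ with the following property. Consider a sign certificate of height $h$ that exchanges at most $c$ bits, and whose Verifier reads $x$ modulo at most $k$ prime powers, each at most $2^\ell$. Suppose that its completeness error is at most $1/2$ and its soundness error is $\varepsilon$. Put $C=c+k\ell+1$. Then, for every integer $t$ with $2\le t\le h/(2k\ell)$,*
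$$\varepsilon\ \ge\ \kappa\,\bigl(C\,t^k\,8^{C/t}\bigr)^{-k}.\tag{2}$$
*In particular, if $k$ is fixed, $\ell=O(\log h)$ and $\varepsilon\le h^{-(k+1)^2}$, then $c=\Omega(h)$.*

The proof follows an honest run on $X$, and records the negative inputs on which a cheating Prover, taking over, would have a noticeable chance of success. For this chance to approach 1 on one residue class of $X$, it must first become noticeable on many of them. A short transcript cannot describe a set of negative inputs that is correlated with so many residues of $X$.

*Proof.* We may assume that the moduli lie in $\mathcal Q$. Let the Verifier finish by announcing his verdict and the set of moduli that he used. The transcripts then form a binary tree of depth at most $C$.

**Values.** For a node $\tau$, let $W_\tau(y)$ be the probability that the Verifier, on input $y$, sends his bits of $\tau$ when he is fed the Prover's bits of $\tau$. Define $V_\tau(y)$ to be

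* $W_\tau(y)$ at an accepting leaf, and $0$ at a rejecting leaf;
* the sum over the children at a Verifier's node;
* the maximum over the children at a Prover's node.

At the root, $V(y)$ is the best acceptance probability, hence at most $\varepsilon$ for $y<0$. Moreover, $V(y)$ never increases along a path.

Run the honest protocol on $X$, and write $W_\tau=W_\tau(X)$. Given $X$, a Verifier's node $\sigma$ is followed by its child $\tau$ with probability $W_\tau/W_\sigma$. The Prover's bits leave $W$ unchanged. So for each $y$, the ratio $V_\tau(y)/W_\tau$ is a nonnegative supermartingale.

Set
$$\alpha=\frac1{4k+8},\qquad \gamma_j=2^{-(k+1)(k-j)},\qquad T=\left\lceil\frac{16\cdot8^{C/t}(4kt)^k}{\alpha\gamma_0^2}\right\rceil,$$
$$\eta=\frac{\alpha^2\gamma_0}{4TC},\qquad \theta_j=\frac{\eta^{k-j}}2\qquad(0\le j\le k).$$
We assume that $\varepsilon\le\alpha\gamma_0\theta_0$ and derive a contradiction. This will prove (2).

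Let $\widehat W_\tau$ be the power of two in $[W_\tau,2W_\tau)$. Let $B^j_\tau$ be the set of $y\in[-2^h,-1]$ such that $V_\sigma(y)\ge\theta_j\widehat W_\sigma$ at some node $\sigma$ of the run, up to and including $\tau$. These sets are empty at the root. Write $B^j$ for their final values, so that $B^0\supseteq\dots\supseteq B^k$. Consider the events
$$E_j:\qquad d_S(B^j,X)<\gamma_j\ \text{ for all }S\subseteq\mathcal Q\text{ with }|S|=j .$$

Suppose that the run ends at an accepting leaf $\tau$ that names a set $S$ of size $j$. A tape that produces $\tau$ on $X$ also produces it on every $y\equiv_SX$. For these $y$ we get $V_\tau(y)\ge W_\tau>\theta_j\widehat W_\tau$, so $d_S(B^j,X)=1$. Thus acceptance implies that some $E_j$ fails.

**Tame runs.** Call a run *tame* if $W_\tau/W_\sigma\ge\alpha/C$ at each step and the final $W$ is at least $\alpha2^{-C}$. Each of these two conditions fails with probability at most $\alpha$.

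The set $B^j$ is determined by the leaf and by the nondecreasing sequence of integers $-\log\widehat W_\sigma$. On a tame run, these integers lie in $[0,C+\log(1/\alpha)]$, which leaves at most $4^C/\alpha$ sequences per leaf. So on tame runs, $B^j$ belongs to a fixed family of at most $8^C/\alpha$ sets, which does not depend on $X$.

For each set $B$ of this family, Lemma 3 and Markov's inequality give
$$\Pr\bigl[Z_B(X)>T\gamma_0^2/16\bigr]\le\alpha^t8^{-C}\le\alpha^28^{-C}.$$
Therefore, for each $j$,
$$\Pr\bigl[\text{the run is tame and }Z_{B^j}(X)>T\gamma_0^2/16\bigr]\le\alpha.\tag{3}$$

**The event $E_0$.** By Ville's inequality, each negative $y$ lies in $B^0$ with probability at most $\varepsilon/\theta_0$. By Markov's inequality, $E_0$ fails with probability at most $\varepsilon/(\theta_0\gamma_0)\le\alpha$.

**The event $E_j$, for $j\ge1$.** We show that, with probability at most $2\alpha$, the run is tame and $E_j$ is the first of the events to fail.

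Say that a set $S$ of size $j$ *fires* at the first node $\tau$ where $d_S(B^{j-1}_\tau,X)\ge\gamma_j/2$. Order the sets by firing time, with ties broken in a fixed way. A set that violates $E_j$ must fire, because $B^j\subseteq B^{j-1}$.

Suppose that $E_0,\dots,E_{j-1}$ hold and that $S$ fires. Every proper subset $R$ of $S$ satisfies $d_R(B^{j-1},X)\le d_R(B^{|R|},X)<\gamma_{j-1}$. For the set $B^{j-1}$, it follows that
$$f_S(X)\ge\gamma_j/2-2^{j-1}\gamma_{j-1}\ge\gamma_0/4 .$$
Hence, on a tame run outside the event (3) for $j-1$, at most $T$ sets fire.

Now fix $i\le T$. Condition only on $X$ and on the run up to the node $\tau$ where the $i$-th set $S$ fires. Let $\sigma$ be the parent of $\tau$. We may assume that $W_\tau/W_\sigma\ge\alpha/C$, since otherwise the run is not tame. For negative $y\notin B^{j-1}_\sigma$,
$$\frac{V_\tau(y)}{W_\tau}\le\frac{V_\sigma(y)}{W_\tau}\le\frac{2\theta_{j-1}C}{\alpha}.$$
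Such a $y$ enters $B^j$ only if this ratio reaches $\theta_j$ at $\tau$ or later. By Ville's inequality, this has probability at most $2\eta C/\alpha$. Since $d_S(B^{j-1}_\sigma,X)<\gamma_j/2$, Markov's inequality shows that $S$ violates $E_j$ with probability at most $4\eta C/(\alpha\gamma_j)\le\alpha/T$. Summing over $i\le T$ and adding (3) gives the bound $2\alpha$.

**Conclusion.** The honest run is accepted with probability at most $(2k+3)\alpha<1/2$, which contradicts completeness. This proves (2).

For the last assertion we may assume that $C\le h$, and we take $t=\lfloor h/(2k\ell)\rfloor$. Then (2) gives $8^{kC/t}\ge\kappa h^{k+1}$. Hence $C=\Omega(t\log h)=\Omega(h)$, while $C-c=O(\log h)$. ∎

### 4.2. Moduli drawn in advance

The primes of [4, §5], like that of Protocol 1, come from a distribution that the Prover cannot influence. In this situation we can allow constant error and an arbitrary composite modulus, such as a product of primes. The cheating Prover will imitate an honest run, and consult her input only at the moduli that have become likely. Attending to likely queries is an idea of Impagliazzo and Rudich [9].

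**Theorem 3.** *Consider a sign certificate of height $h$ with both errors at most $1/4$. Suppose that the Verifier's tape alone determines a modulus $M\le2^\ell$, where $1\le\ell\le h/10$. Suppose also that he reads only $x\bmod M$, and only after the interaction. If the Prover sends at most $c$ bits, then $c\ge h/(1000\,\ell^2)$.*

*Proof.* Let the Verifier announce $M$ at the end. Given the transcript, the law of his tape depends neither on the input nor on the Prover's strategy. So each of his bits has a conditional probability that the Prover knows.

**Balancing.** We arrange that these probabilities lie in $[1/3,2/3]$. Determined bits are omitted. Suppose that the rarer value of a bit has probability $0<\vartheta<1/3$. The Verifier first sends a signal. It is 1 if the bit has the rarer value, and otherwise it is 1 with probability $(1/2-\vartheta)/(1-\vartheta)$.

This signal is unbiased. A 0 reveals the bit, and a 1 doubles $\vartheta$. He repeats this until the bit is revealed or $\vartheta\ge1/3$, and in the latter case he sends the bit. A Prover could generate the signals herself from the bit, so the errors do not change.

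For a prime power $z$, let $\pi_\tau(z)$ be the probability that $z$ divides $M$, given the transcript $\tau$. This is a martingale. It is unchanged by the Prover's bits, and at most triples at each of the Verifier's bits.

**Histories.** Put $\rho=10\ell/h\le1$. We *open* $z=p^j$ as soon as $\pi_\tau(z)\ge\rho$, making simultaneous openings in increasing order. Thus $p^{j-1}$ is opened before $p^j$, and all prime powers dividing $M$ are eventually opened.

In the honest run on $X$, the *history* lists the bits exchanged and, at each opening, the digit $\lfloor X/p^{j-1}\rfloor\bmod p$. The listed digits give $X$ modulo the least common multiple $N$ of their prime powers. If an opening would make $N>2^{h/2}$, we declare an *overflow* and list no further digits.

Let $N^*$ be the least common multiple of all opened prime powers. By Ville's inequality,
$$\mathbb E[\log N^*]\le\frac1\rho\sum_{z=p^j}\Pr[z\text{ divides }M]\,\log p=\frac{\mathbb E[\log M]}\rho\le\frac h{10}.$$
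So an overflow has probability at most $1/5$, and the expected number of openings is at most $h/10$.

For a listed digit, let $\xi_z$ be the total variation distance between the uniform law and its law given the preceding history. A complete history has probability at most $w/N$, where $w$ is the product of the conditional probabilities of the Verifier's bits. If the digits and the Prover's bits were all drawn uniformly, it would have probability at least $2^{-c}w/N$. The Kullback–Leibler divergence of the first law from the second is therefore at most $c\ln2$. The chain rule and Pinsker's inequality give $\mathbb E\sum_z\xi_z^2\le c$. By Cauchy–Schwarz,
$$\mathbb E\sum_z\xi_z\le\sqrt{ch/10}.\tag{4}$$

**The cheating Prover.** On input $Y$, she builds a history. She draws each of her bits from its honest law given the history so far. To list a digit, she reads the corresponding digit of $Y$. She applies to it a random map that sends the uniform law to the honest conditional law, and that alters a uniform digit with probability $\xi_z$.

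Everything before this step depends on $Y$ only modulo the current $N$. By Lemma 2, the digit that she reads is thus uniform given the past. Hence the history and the tape have the same joint law as in the honest run. In the absence of overflow, the history specifies a residue modulo $M$. This residue is $Y\bmod M$, unless she altered the digit of some $z$ dividing $M$.

For openings made before the first bit, $\xi_z=0$. At any later opening, $z$ divides $M$ with probability at most $3\rho$, even given $Y$ and her coins. By (4), she is accepted with probability at least
$$\frac34-\frac15-3\rho\sqrt{ch/10}=\frac{11}{20}-3\ell\sqrt{10c/h}.$$
Soundness makes this at most $1/4$, which gives the result. ∎

### 4.3. Lower bounds for the signature

It remains to place a long integer in a single pivot of a matrix with short entries.

**Lemma 4.** *Let $n,b\ge3$ and $h=\lfloor\frac{n-1}2\rfloor\lfloor\frac{b-1}2\rfloor$. For every integer $x$ with $0<|x|\le2^h$, there is a symmetric integer $n\times n$ matrix $A(x)$ with $O(n)$ nonzero entries, all of absolute value at most $2^b$, such that the following holds. Elimination without pivoting produces $n-1$ pivots $\pm1$ that do not depend on $x$, followed by the pivot $x$.*

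*Proof.* We treat $n=2s+1$. For even $n$, prepend a diagonal entry 1.

Let $\beta=2^{\lfloor(b-1)/2\rfloor}$, so that $\beta^s=2^h$. Write $x=a-1-2w$ with $a\in\{1,2\}$ and $w\in\mathbb Z$. Then $|w|<\beta^s$, so $w=\sum_{i=1}^su_i\beta^{s-i}$ for some integers $u_i$ with $|u_i|<\beta$.

Let $K$ be the $s\times s$ unit lower bidiagonal matrix with subdiagonal entries $-\beta$. Let $G=KK^T$, and let $e$ be the last canonical vector. Set
$$A(x)=\begin{bmatrix}G&0&u+e\\0&-G&u\\(u+e)^T&u^T&a\end{bmatrix}.$$
The entries have absolute value at most $\beta^2+1\le2^b$. The pivots of $G$ all equal 1, and $e^TG^{-1}=e^TK^{-1}=(\beta^{s-1},\dots,\beta,1)$. So the last pivot is
$$a-(u+e)^TG^{-1}(u+e)+u^TG^{-1}u=a-2w-1=x.\qquad∎$$

**Corollary 3.** *Let $n,b\ge3$. Consider a certificate for the signature of non-singular matrices with nonzero leading principal minors, with any number of rounds. Put $h^*=nb$ if its Verifier is pivot-based, and $h^*=b$ if he is modular.*

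1. *Let $k$ be fixed. Suppose that he uses at most $k$ prime powers of $O(\log h^*)$ bits, with completeness error at most $1/2$ and soundness error at most $(h^*)^{-(k+1)^2}$. Then $\Omega(h^*)$ bits are exchanged.*
2. *Suppose that he uses a modulus of $\ell=o(h^*)$ bits, determined by his tape and consulted after the interaction, with both errors at most $1/4$. Then the Prover sends $\Omega(h^*/\ell^2)$ bits.*

*Proof.* In the pivot-based case, take the matrices $A(x)$, for which $h=\Theta(nb)$ and $h\le nb$. Their leading principal minors modulo $M$ are functions of $x\bmod M$. In the modular case, take $\mathrm{Diag}(x,1,\dots,1)$ with $h=b$.

In both families the signature takes two values, according to the sign of $x$. The certificate thus yields a sign certificate of height $h$, to which Theorems 2 and 3 apply. ∎

The rank profile matrix of $A(x)$ modulo $p$ also depends only on $x\bmod p$. So the pivot-based bounds remain valid if the Verifier is given this matrix as well.

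On the inputs of Corollary 3, Protocol 1 can be run with $P=I$ and $r_i=i$. Its exchanges modulo $p$ then serve only to establish the leading principal minors. With $\varepsilon=(nb)^{-4}$, it uses one prime of $O(\log nb)$ bits and exchanges $O(n(b+\log n))$ bits. For $b\ge\log n$, this meets the first bound up to a constant factor.

## 5. A certificate meeting the modular bound

The next certificate shows that the modular bounds of Corollary 3 are tight up to polylogarithmic factors. We make no claim about its running time.

We use the protocol of [7] in the following form; see also [15, §4.6]. Consider a layered arithmetic circuit of fan-in two, size $s$ and depth $d$ over a finite field $\mathbb K$. By exchanging $O(d\log s)$ elements of $\mathbb K$, and without reading the input, the Verifier either rejects a claimed output or turns it into one affine equation on the input. With an honest Prover he obtains a true equation. A false claim yields a true equation with probability $O(d\log s/|\mathbb K|)$.

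**Proposition 1.** *Let $0<\varepsilon<1/2$ and $\Lambda=\log(2nb/\varepsilon)$. The signature has a perfectly complete certificate with soundness error at most $\varepsilon$ and communication $b\Lambda^{O(1)}$. Its Verifier is modular, and consults one random prime of $O(\Lambda)$ bits after the interaction.*

*Proof.* Let $p_1,\dots,p_{b+2}$ be the first primes. The binary digits of the matrices $A\bmod p_i$ determine $A$. From these digits, a Boolean circuit of polynomial size and depth $\Lambda^{O(1)}$ tests the claimed signature. It uses Chinese remaindering [1], the characteristic polynomial [2] and Descartes' rule. All fields below have $2^{O(\Lambda)}$ elements, and are large enough for each circuit protocol to have error at most $\varepsilon/3$.

First, run the circuit protocol over a field of characteristic 2. This gives an affine equation on the digits. The Prover sends the contribution of each $p_i$ to this equation, and the Verifier checks their sum. If the equation is false, then so is one of the $b+2$ new claims.

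The $i$-th claim concerns only the digits of $A\bmod p_i$. Each digit is a polynomial of degree less than $p_i$ in an entry of this matrix. So the claim is tested by an arithmetic circuit over $\mathbb F_{p_i}$ in the entries, of size $2^{O(\Lambda)}$ and depth $\Lambda^{O(1)}$. Run the circuit protocol for it over an extension of $\mathbb F_{p_i}$. Written in a basis of the extension, the resulting equation is a list of $O(\Lambda)$ linear congruences modulo $p_i$ on the entries of $A$.

Pad these lists to a common length. Chinese remaindering merges them into $O(\Lambda)$ linear congruences modulo $p_1\cdots p_{b+2}$. The Prover sends the exact integer values of their left sides, each of $b\Lambda^{O(1)}$ bits. The Verifier checks that these integers satisfy the congruences, and then compares them with $A$ modulo a random prime. With $O(\Lambda)$ bits for this prime, a wrong integer escapes with probability at most $\varepsilon/3$.

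A false claim survives each of the three stages with probability at most $\varepsilon/3$, and each stage exchanges $b\Lambda^{O(1)}$ bits. ∎

## 6. Conclusion

Table 1 compares the certificates, for inverse polynomial error. Table 2 collects the lower bounds.

| Certificate | Prover's main task | Rounds | Communication (bits) |
|---|---|:-:|:-:|
| [3] with [5] | characteristic polynomial | $O(1)$ | $O(n^2(b+\log n))$ |
| [4, §5] | symmetric elimination | $O(n)$ | $O(n^2(b+\log n))$ |
| Theorem 1 | symmetric elimination | $O(n)$ | $O(n(b+\log n))$ |
| Corollary 1 | characteristic polynomial | $O(1)$ | $O(n(b+\log n))$ |

**Table 1.** Prover efficient certificates for the signature.

| Verifier | Assumptions of Corollary 3(1) | Assumptions of Corollary 3(2) | Upper bound |
|---|:-:|:-:|:-:|
| Pivot-based | $\Omega(nb)$ | $\Omega(nb/\ell^2)$ | $O(n(b+\log n))$ |
| Modular | $\Omega(b)$ | $\Omega(b/\ell^2)$ | $b\log^{O(1)}(nb)$ |

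**Table 2.** Communication for any number of rounds. The upper bounds use one prime of $O(\log nb)$ bits.

Certifying the signs of all the pivots thus costs about as much communication as writing down one determinant. Under the assumptions of Corollary 3(1) and for $b\ge\log n$, a reduction to the modular pivots cannot do better, however many rounds it uses.

The bound $\Omega(nb)$ is proved for the minors of $A$ in their given order. For a Verifier who uses other modular data, such as the minors of a permuted matrix or the characteristic polynomial, we obtain only $\Omega(b)$. It would be interesting to know whether communication $\widetilde O(n+b)$ can be reached with a Prover overhead as small as that of Protocol 1.
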